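\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Short Proof of Practical Exponential Tracking for the Reduced Model of a Quadrotor with a Failed Rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Simha, Vadgama and Raha for a quadrotor with three working rotors. We keep their control law and their reduced model: the yaw rate is an external signal, the torque disturbance has a known state-dependent bound, and the commanded force does not vanish. The proof has two stages. First, truncating the attitude Lyapunov function inside the boundary layer of the controller gives an estimate that is independent of the translational motion. Second, one scalar lemma carries this estimate through the nested saturations. No Lyapunov function for the complete system is needed, and all positive gains are allowed. For bounded initial errors and a sufficiently thin layer, the errors converge exponentially to a ball of radius proportional to the layer width. Solutions exist for all time under the energy condition used in the original proof. A separate volume argument shows that, for each yaw rate signal, they do so from an open dense set of initial states of full measure.
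\end{abstract}

\section{Introduction}
A quadrotor that loses a rotor is left with three inputs. It can still follow a position trajectory if it is allowed to spin about its thrust axis, because the center of mass responds only to the direction and magnitude of the thrust. Simha, Vadgama and Raha \cite{svr} built a geometric controller on this principle, with back-stepping for the thrust direction and nested saturations for the position. Their main result \cite[Theorem 3.5]{svr} states that the tracking errors converge exponentially to an arbitrarily small neighborhood of zero, from an open dense set of initial conditions. It assumes a bound on the initial angular velocity error and an inequality between the attitude and position gains.

The purpose of this paper is to prove that theorem more simply. In the reduced model of Section II, and with a commanded force that does not vanish, we obtain the following.
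\begin{itemize}
\item The convergence proof consists of four scalar differential inequalities, each used after the preceding one. The inequality between the gains is not needed.
\item The errors are at most $Ae^{-\mu t}+B\tau$ once the width $\tau$ of the boundary layer is small. The rate $\mu$ and the constant $B$ do not depend on the initial state. For nondecreasing saturations, neither does the threshold on $\tau$.
\item For each yaw rate signal and each small $\tau$, the bound on the initial angular velocity error can be dropped outside a closed null set of initial states.
\end{itemize}

\subsection{Related work}
In \cite{svr}, the authors first prove an attitude estimate whose residual depends on the speed of the commanded thrust direction, and hence on the translational motion. They then show that the saturations become linear in finite time. Finally, they estimate a Lyapunov function for the complete system by means of seven $2\times2$ matrices. The gain inequality comes from this last step. We know of no other proof for their control law.

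For other controllers, it is well known that a cascade argument can replace such a Lyapunov function \cite{roza,naldi,ilz1,ilz2}. For example, the proof in \cite{ilz1} obtains asymptotic stability from reduction theorems for differential inclusions and from the small-signal input-to-state stability of nested saturations. The closest proof in form is that of Lopez \cite{lopez}, who chains scalar differential inequalities for a linear position feedback and an exactly convergent attitude loop with three torques. Our last inequality is the same as his. These results do not directly cover the law of \cite{svr}, whose attitude loop leaves a residual error that drives a saturated position loop.

Several ideas are borrowed. Lyapunov functions that ignore the inside of a boundary layer are standard in sliding mode control \cite{slotine}. The coordinates for the nested saturations, and the order in which they are treated, are due to Teel \cite{teel} and are also used in \cite{svr}. Our scalar lemma is an elementary exponential version of the strong integral input-to-state stability of \cite{cai}. The volume argument adapts a classical method for showing that flows avoid sets of codimension two \cite{aizenman}.

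\subsection{Proposed proof}
Outside the boundary layer, the robust term of the controller dominates the disturbance. Inside the layer it need not, but there the angular velocity error is already at most $\tau$. We therefore remove this error from the Lyapunov function inside the layer. The size of the disturbance and the speed of the reference then drop out of the attitude estimate. The translational equations give three further scalar inequalities, all of the same form, which finish the proof.

Section II states the model. Section III recalls the control law and contains the proofs, and Section IV concludes. We use only the basic theory of ordinary differential equations, and no result of \cite{svr}.

\section{Problem Formulation}
\subsection{Quadrotor Dynamics}
We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. The vehicle has mass $m$, position $x$, velocity $v$, attitude $R\in SO(3)$ and body angular velocity $\Omega$. Put $q=Re_3$ and $\tilde\Omega=[\Omega_1,\Omega_2]^T$. The inputs are the thrust $f\in\mathbb R$ and the normalized torque $U\in\mathbb R^2$. The reduced model of \cite{svr} is
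\begin{equation}
\begin{aligned}
\dot x&=v, & m\dot v&=-mge_3+fq,\\
\dot R&=R\hat\Omega, & \dot{\tilde\Omega}&=f_J(\Omega)+U+d(\Omega).
\end{aligned}
\label{model}
\end{equation}
Here $\hat\Omega y=\Omega\times y$, and $f_J$ is the known quadratic term in Euler's equations. The disturbance $d$ is assumed to satisfy
\begin{equation}
|d(\Omega)|\le\rho(\Omega),
\label{dist}
\end{equation}
where $d$ and the known function $\rho$ are locally Lipschitz. The choice in \cite{svr} is $\rho=\Delta(|\tilde\Omega|+|\tilde\Omega|^2)$ with a constant $\Delta$.

As in the stability analysis of \cite{svr}, the equation for the yaw rate $\Omega_3$ is left out. We allow $\Omega_3$ to be any continuous function on $[0,\infty)$, bounded or not.

The columns of $E=[-Re_2,\ Re_1]$ are an orthonormal basis of the plane $q^\perp$, and (\ref{model}) gives
\begin{equation}
\dot q=E\tilde\Omega .
\label{kin}
\end{equation}
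In \cite{svr}, $E$ has the opposite sign in both (\ref{kin}) and the control law. We use the sign that agrees with $\dot R=R\hat\Omega$.

\section{Geometric Control Analysis}
\subsection{Reduced Attitude Tracking on $SO(3)$}
Let $q_d(t)$ be a $C^2$ curve on the unit sphere, and let $w=q_d\times\dot q_d$. For $q\ne-q_d$, the errors of \cite{svr} can be written as
\begin{gather*}
\Psi=2-|q+q_d|,\qquad e_q=\frac{q\times(q\times q_d)}{|q+q_d|},\\
\Omega_d=E^T(w\times q-k_qe_q),\qquad e_\Omega=\tilde\Omega-\Omega_d,
\end{gather*}
where $k_q>0$. The vector $e_q$ is the projection of $-(q+q_d)/|q+q_d|$ onto $q^\perp$, so it is the gradient of $\Psi$ with respect to $q$ on the sphere. We first recover two identities from \cite{svr}.

\begin{lemma}\label{geom}
We have $|e_q|\le1$, $|e_q|^2\le\Psi\le2|e_q|^2$, and
\begin{equation}
\dot\Psi=-k_q|e_q|^2+e_q^TEe_\Omega .
\label{psidot}
\end{equation}
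\end{lemma}
\begin{IEEEproof}
Let $\theta\in[0,\pi)$ be the angle between $q$ and $q_d$. Then $|q+q_d|=2\cos\frac\theta2$, so $|e_q|=\sin\frac\theta2$ and $\Psi=2|e_q|^2/(1+\cos\frac\theta2)$. This gives the bounds. Next,
\[
\dot q_d=w\times q_d,\qquad \dot q=w\times q-k_qe_q+Ee_\Omega .
\]
The terms in $w$ rotate $q$ and $q_d$ together and leave $\Psi$ unchanged. The remaining terms give (\ref{psidot}).
\end{IEEEproof}

With gains $\alpha,k_\Omega>0$ and a layer width $\tau>0$ (called $tol$ in \cite{svr}), the torque is
\begin{equation}
U=\dot\Omega_d-f_J-\alpha E^Te_q-k_\Omega e_\Omega-\frac{\rho\,e_\Omega}{\max(|e_\Omega|,\tau)} .
\label{U}
\end{equation}
It yields
\begin{equation}
\dot e_\Omega=-\alpha E^Te_q-k_\Omega e_\Omega+d-\frac{\rho\,e_\Omega}{\max(|e_\Omega|,\tau)} .
\label{eomega}
\end{equation}
We now introduce the truncated Lyapunov function
\begin{equation}
V=\alpha\Psi+\tfrac12\big(|e_\Omega|^2-\tau^2\big)_+ .
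\end{equation}

\begin{theorem}\label{att}
Let $\beta=\min(k_q/8,k_\Omega)$. For every $C^2$ reference $q_d$, the law (\ref{U}) gives
\begin{equation}
V(t)\le\max\big\{V(0)e^{-2\beta t},\ 8\alpha\tau^2/k_q^2\big\}
\label{Vbound}
\end{equation}
for as long as the solution exists with $q\ne-q_d$.
\end{theorem}
\begin{IEEEproof}
Since $V$ is locally Lipschitz in $t$, it suffices to show that $\dot V\le-2\beta V$ whenever $\dot V$ exists and $V>8\alpha\tau^2/k_q^2$.

Suppose that $|e_\Omega|>\tau$. The cross terms from (\ref{psidot}) and (\ref{eomega}) cancel, and $e_\Omega^Td\le\rho|e_\Omega|$. Hence
\[
\dot V\le-\alpha k_q|e_q|^2-k_\Omega|e_\Omega|^2\le-2\beta V .
\]

Suppose that $|e_\Omega|\le\tau$. The second term of $V$ is at its minimum value $0$, so its derivative vanishes. Also $2\alpha|e_q|^2\ge V>8\alpha\tau^2/k_q^2$, so $\tau<k_q|e_q|/2$. By (\ref{psidot}),
\[
\dot V=\alpha\dot\Psi\le-\tfrac12\alpha k_q|e_q|^2\le-\tfrac14k_qV\le-2\beta V,
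\]
as required.
\end{IEEEproof}

\textbf{Remark:} Neither $\dot q_d$ nor $\rho$ appears in (\ref{Vbound}). We may therefore use it when $q_d$ is generated by the position loop, before anything is known about that loop.

\subsection{Position Tracking on $SE(3)$}
Let $x_d$ be a smooth reference with bounded acceleration. Put $e_x=x-x_d$, $e_v=v-\dot x_d$ and $f_d=m\ddot x_d+mge_3$. For $i=1,2$, let $\sigma_i$ be a smooth saturation with limits $0<a_i\le b_i$. This means that $s\sigma_i(s)>0$ for $s\ne0$, that $\sigma_i(s)=s$ for $|s|\le a_i$, and that $|\sigma_i|\le b_i$. As in \cite{svr}, we require
\[
\delta:=a_2-2b_1>0 .
\]
Saturations act on vectors componentwise. With gains $k_1,k_2>0$, the position controller of \cite{svr} is
\begin{equation}
\begin{gathered}
u=(k_1/k_2)e_v,\qquad z=k_1e_x+mk_2e_v,\\
s=u+\sigma_1(z),\qquad F=f_d-\sigma_2(s),\\
q_d=F/|F|,\qquad f=F^Tq .
\end{gathered}
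\label{pos}
\end{equation}
The commanded force satisfies $|F|\le\bar F:=\sup_t|f_d|+\sqrt3\,b_2$. We assume that $F\neq0$ for all $(t,e_x,e_v)$. The choice $b_2<\inf_t\|f_d(t)\|_\infty$ made in \cite{svr} ensures this.

The direction $q_d$ is a smooth function of $(t,e_x,e_v)$. Since $m\dot e_v=fq-f_d$, the vector $w$ is a smooth function of $(t,e_x,e_v,q)$. Thus $\dot\Omega_d$ involves neither $U$ nor $d$, and (\ref{U}) is a well-defined feedback. The closed loop is a differential equation for $X=(e_x,e_v,R,e_\Omega)$ on the domain $q\ne-q_d$, continuous in $t$ and locally Lipschitz in $X$. A solution is \emph{complete} if it exists in this domain for all $t\ge0$.

Write $e=(e_x,e_v,e_q,e_\Omega)$ and $\lambda=k_1/(mk_2)$, and fix any rate
\[
0<\mu<\min\{\beta,\lambda,k_2\}.
\]

\textbf{Definition:} A quantity $y$, defined along closed-loop solutions, \emph{settles} if there is a constant $B$, and for each $r>0$ there are constants $A,\tau_0>0$, such that
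\begin{equation}
|y(t)|\le Ae^{-\mu t}+B\tau
\label{settle}
\end{equation}
throughout every solution with $|e(0)|\le r$ and $\tau\le\tau_0$. The constants must not depend on $\tau$, $\Omega_3$, $d$ or $\rho$.

Linear combinations of quantities that settle also settle.

\begin{lemma}\label{scalar}
Let $\gamma:(0,\infty)\to(0,\infty)$ be continuous, with $\gamma(y)=\kappa y$ on some interval $(0,a]$, where $\kappa>\mu$. Let the quantity $y\ge0$ be locally Lipschitz in $t$, with $y(0)\le C|e(0)|$ for a constant $C$. Suppose that
\[
\dot y\le-\gamma(y)+\eta
\]
almost everywhere on $\{y>0\}$. If $\eta$ settles, then so does $y$.
\end{lemma}
\begin{IEEEproof}
Fix $r$, and let $A,B,\tau_0$ be the constants for $\eta$. Put $M=a+Cr+A/\mu$, and choose $c>0$ with $\gamma\ge3c$ on $[a,M]$. Decrease $\tau_0$ so that $B\tau_0\le c$. While $a\le y\le M$, we have
\[
\dot y\le Ae^{-\mu t}-2c .
\]
In this range $y$ rises by less than $\int_0^\infty Ae^{-\mu t}dt=A/\mu$. It cannot climb from $a+Cr$ to $M$, so $y<M$ at all times.

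Choose $t_1\ge0$ with $Ae^{-\mu t_1}\le c$. After $t_1$ we have $\dot y\le-c$ wherever $y\ge a$. Hence $y\le a$ from the time $t_2=t_1+M/c$ on, and then $\dot y\le-\kappa y+Ae^{-\mu t}+B\tau$. Integrating from $t_2$, and using $y<M$ before $t_2$, we obtain
\[
y(t)\le\Big(Me^{\mu t_2}+\frac{A}{\kappa-\mu}\Big)e^{-\mu t}+\frac B\kappa\,\tau
\]
throughout the solution.
\end{IEEEproof}

\begin{theorem}\label{main}
Consider the model (\ref{model}), (\ref{dist}) under the control law (\ref{U}), (\ref{pos}), with the assumptions above and any positive gains $\alpha,k_q,k_\Omega,k_1,k_2$.
\begin{enumerate}
\item[(i)] The error $e$ settles. That is,
\[
|e(t)|\le Ae^{-\mu t}+B\tau
\]
throughout every solution with $|e(0)|\le r$ and $\tau\le\tau_0$, where $B$ does not depend on $r$. If
\begin{equation}
\liminf_{|s|\to\infty}|\sigma_i(s)|>0,\qquad i=1,2,
\label{tail}
\end{equation}
as holds for nondecreasing saturations, then $\tau_0$ does not depend on $r$ either.
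\item[(ii)] If $\tau<k_q/2$, the solution is complete whenever
\begin{equation}
|e_\Omega(0)|^2<2\alpha\big(2-\Psi(0)\big).
\label{init}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Lemma \ref{geom} gives $V(0)\le(2\alpha+\frac12)r^2$ and $\alpha|e_q|^2\le V$, and clearly $|e_\Omega|^2\le2V+\tau^2$. By Theorem \ref{att}, $e_q$ and $e_\Omega$ settle. So does the force error
\[
\xi:=fq-F=q\times(q\times F),
\]
because $|\xi|=|F|\,|q+q_d|\,|e_q|\le2\bar F|e_q|$.

Fix one of the three spatial coordinates, and use the same letters for the components in that coordinate. From $m\dot e_v=-\sigma_2(s)+\xi$ and (\ref{pos}),
\begin{align*}
\dot u&=-\lambda\sigma_2(s)+\lambda\xi,\\
\dot z&=-k_2\sigma_1(z)+k_2\big(s-\sigma_2(s)+\xi\big),\\
\dot e_x&=-\lambda e_x+z/(mk_2).
\end{align*}
Put $p=(|u|-b_1)_+$. Since $|s-u|\le b_1$, we have $p\le|s|\le p+2b_1$, and $s$ has the sign of $u$ when $p>0$. Moreover,
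\[
|s-\sigma_2(s)|\le Kp,\qquad K:=(a_2+b_2)/\delta .
\]
Indeed, the left side vanishes if $p\le\delta$, and otherwise it is at most $p+2b_1+b_2\le Kp$. Wherever the differentiated quantity is positive, it follows that
\begin{align}
\dot p&\le-\gamma_1(p)+\lambda|\xi|,\label{c1}\\
\tfrac{d}{dt}|z|&\le-\gamma_2(|z|)+k_2\big(Kp+|\xi|\big),\label{c2}\\
\tfrac{d}{dt}|e_x|&\le-\lambda|e_x|+|z|/(mk_2),\label{c3}
\end{align}
where
\begin{align*}
\gamma_1(y)&=\lambda\min\{|\sigma_2(\zeta)|:\ y\le|\zeta|\le y+2b_1\},\\
\gamma_2(y)&=k_2\min\{|\sigma_1(\zeta)|:\ |\zeta|=y\}.
\end{align*}
Both functions are continuous and positive on $(0,\infty)$. They equal $\lambda y$ on $(0,\delta]$ and $k_2y$ on $(0,a_1]$, respectively. Lemma \ref{scalar}, applied to (\ref{c1}), (\ref{c2}) and (\ref{c3}) in turn, shows that $p$, $z$ and $e_x$ settle. So does $e_v=(z-k_1e_x)/(mk_2)$.

The only restrictions on $\tau$ were the conditions $B\tau_0\le c$ in Lemma \ref{scalar}. Under (\ref{tail}), each of the three functions $\gamma$ has a positive infimum on $[a,\infty)$. Then $c$, and hence $\tau_0$, can be chosen independently of $r$.

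(ii) On a bounded time interval $X$ stays bounded, by (\ref{Vbound}) and $|m\dot e_v|\le2\bar F$. A maximal solution can therefore end at a finite time only if $|q+q_d|\to0$, that is, $\Psi\to2$. But (\ref{init}) gives $V(0)<2\alpha$, and $\tau<k_q/2$ gives $8\alpha\tau^2/k_q^2<2\alpha$. By (\ref{Vbound}), $\sup_t\Psi\le\sup_tV/\alpha<2$.
\end{IEEEproof}

\textbf{Remark 1:} Theorem \ref{main} gives \cite[Theorem 3.5]{svr} without the gain conditions \cite[(44)]{svr}. Property (\ref{tail}) is not part of the definition of a saturation in \cite{svr}, but the proof of Lemma 3.4 there relies on it. We need it only to make $\tau_0$ independent of the initial state.

\textbf{Remark 2:} In \cite{svr}, the open dense set is the set of attitudes with $\Psi(0)<2$, and $e_\Omega(0)$ is restricted separately. The restriction is printed in \cite[(25)]{svr} without the square in (\ref{init}), although the step from (33) to (34) there uses the squared form. The next result is not needed for Theorem \ref{main}. It shows that the conclusion holds on an open dense set with the printed restriction too, and even with no restriction on $e_\Omega(0)$.

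\begin{proposition}\label{dense}
In the setting of Theorem \ref{main}, fix $\tau<k_q/2$ and the signal $\Omega_3$. The initial states $(x,v,R,\tilde\Omega)$ with complete solutions form an open set whose complement has measure zero. In particular, this set is dense.
\end{proposition}
\begin{IEEEproof}
The initial states with $q=-q_d$ form a closed null set. Off this set, passing to $X$ is a diffeomorphism. We work with $X$ and the product of Lebesgue and Haar measures.

By (\ref{Vbound}), a complete solution has $V<2\alpha$ at some time. Nearby solutions have the same property by continuous dependence. They are complete by the proof of (ii), started at that time. This proves openness.

Now fix $T>0$ and a compact set $S$ of initial values of $X$. Up to time $T$, the solutions from $S$ remain, while they exist, in a bounded open set $S'$. Since $|e_q|\le1$, the vector field is bounded on the part of $[0,T]\times S'$ where it is defined. In particular $|\dot q+\dot q_d|\le L$ for some $L$.

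We claim that the divergence is bounded below there by a constant $-\Lambda\le0$. The equations for $(e_x,e_v)$ are smooth across $q=-q_d$. The right side of (\ref{eomega}) is uniformly Lipschitz in $e_\Omega$. In the equation for $R$, every term is smooth in $R$ across $q=-q_d$ except the body angular velocity $-k_q(E^Te_q,0)$. This term is the vector field $-k_q\sum_{i=1}^2(Y_i\Psi)Y_i$, where $Y_i(R)=R\hat e_i$. The fields $Y_1,Y_2$ preserve Haar measure and move $q$ at unit speed along orthogonal great circles. The divergence of the term is therefore $-k_q$ times the spherical Laplacian of $\Psi=2-2\cos\frac\theta2$, which is
\[
\Psi_{\theta\theta}+\cot\theta\,\Psi_\theta=\frac12\cos\frac\theta2+\frac{\cos\theta}{2\cos\frac\theta2}\le1 .
\]
This proves the claim. By Liouville's formula, the flow up to time $T$ shrinks the volume of a measurable subset of $S$ on which it is defined by a factor of at most $e^{\Lambda T}$. (This bound passes from smooth to locally Lipschitz fields by mollification.)

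Let $h=T/n$. For $0\le j<n$, let $Z_j$ be the set of points of $S$ whose solutions end in $(jh,(j+1)h]$. It is a Borel set, as the end time is lower semicontinuous. At the end time $|q+q_d|\to0$, so at time $jh$ these solutions satisfy $|q+q_d|\le Lh$. Since $q_d$ does not depend on $R$, this confines $q$ to a spherical cap of area $O(h^2)$ for each value of $(e_x,e_v,e_\Omega)$. Hence $Z_j$ has volume $O(h^2)$, uniformly in $j$.

The points of $S$ whose solutions end by time $T$ thus have volume $O(nh^2)=O(1/n)$ for every $n$, so they form a null set. A countable union over $S$ and $T$ finishes the proof.
\end{IEEEproof}

\section{Concluding Remarks}
The tracking theorem of \cite{svr} follows from the attitude estimate (\ref{Vbound}) and the three inequalities (\ref{c1})--(\ref{c3}). The truncation in $V$ allows them to be used in that order, so the gains of the two loops never have to be compared.

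The constants do not depend on the yaw rate. The error bound therefore also holds along a solution of the full rigid body equations, for as long as it exists and (\ref{dist}) is valid. Like the original theorem, our results do not bound the yaw rate and do not account for limits on the individual rotor thrusts.

\end{document}
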